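# Two samples, few rounds: The cost of learning regular languages from a representative and a separative sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a learner with membership queries receives a positive sample using every live transition of the target automaton and a negative sample whose suffixes separate all states. If the first has at most $m$ prefixes and the second at most $m$ suffixes, one round of $m^2$ queries fills the observation table. We study how many queries are needed in $r$ rounds by randomized learners that are told the number of states. Up to factors polynomial in the number of states, the alphabet size and the length of the longest sample word, the answer is exactly $m^{1+1/(2^r-1)}$. If these factors may not depend on the word length, the exponent for fixed $r$ is $1+\Theta(1/\log r)$ instead; this lower bound uses alphabets of size $O(\log m)$. With either sample alone, no fixed number of rounds admits a polynomial bound.

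**Key words:** Regular languages, exact learning, observation table, membership queries, rounds

## 1 Introduction

Algorithms in grammatical inference can be classified by the information they receive. Kasprzik [1] unified three of them in the meta-algorithm GENMODEL and bounded its main loop by $2n-1$ executions for a target with $n$ states. She also surveyed the combinations of four sources: membership queries (MQs), equivalence queries, a *representative* sample and a *separative* sample (see also [2]). The report argues that MQs need just one of the other three sources, and that a further one adds essentially no information.

A further source does change how long the learner has to wait. We group the queries into *rounds*, each of which is asked as one batch. With one sample, polynomially many queries require $\Omega(n/\log n)$ rounds. With both, the prefixes of one and the suffixes of the other label a table that can be filled at once. This costs $m^2$ queries for samples of size $m$, whereas Angluin's sequential algorithm [3] is linear in $m$.

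We determine how far the bound on the loop executions can be improved between these two extremes. The answer depends on whether the cost may grow with the length $\ell$ of the longest sample word. Below, $k$ is the alphabet size and $r$ is any fixed number of rounds.

| Factors ignored | Exponent of $m$ with $r$ rounds | Rounds for exponent $1+\epsilon$ |
|---|---|---|
| polynomial in $k,n,\ell$ | exactly $1+\frac1{2^r-1}$ | $\lceil\log(1+1/\epsilon)\rceil$ |
| polynomial in $k,n$ | between $1+\frac1{\lceil\log r\rceil+1}$ and $1+\frac2{\lfloor\log r\rfloor+2}$ | $2^{\Theta(1/\epsilon)}$ |

The upper bounds come from randomized polynomial-time algorithms, and they improve on $m^2$ when the samples are large compared with the ignored factors. The lower bounds hold for randomized learners of unlimited computing power and arbitrary query words. Section 3 proves the first line of the table and compares it with earlier work. Section 4 proves the second.

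## 2 Preliminaries

Let $L\subseteq\Sigma^*$ be a non-empty regular language and $k=|\Sigma|$. Its total canonical automaton has state set $Q$, with $n=|Q|$, and transition function $\delta$. A state is *live* if some word is accepted from it, and a transition is live if it leads to a live state. The sets $\mathrm{Pref}(X)$ and $\mathrm{Suff}(X)$ of prefixes and suffixes of words in $X$ always include $\varepsilon$. Logarithms have base 2, and $O_r$ hides constants depending on $r$.

**Definition 1** (after [1]). *A finite set $X_+\subseteq L$ is* representative *if every live transition is used by some word of $X_+$. A finite set $X_-\subseteq\Sigma^*\setminus L$ is* separative *if for any two distinct states some word of $\mathrm{Suff}(X_-)$ is accepted from exactly one of them.*

We put $m=\max(|\mathrm{Pref}(X_+)|,|\mathrm{Suff}(X_-)|)$ and assume $m\ge2$. The greatest length of a sample word is $\ell$. The cell $(u,e)$ of an observation table is filled by an MQ for $ue$. The *column* of $e$ is the vector $\mathrm{col}(e)\in\mathbb F_2^Q$ marking the states from which $e$ is accepted.

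**Definition 2.** *An* $r$-round learner *receives $\Sigma,n,X_+,X_-$ and may toss coins. It asks at most $r$ batches of MQs, each of which may depend on the answers to the earlier batches. On every valid input it must return an automaton for $L$ with probability at least $2/3$. Its* cost *is its worst-case total number of MQs.*

**Definition 3.** *Let $\gamma(r)$ be the infimum of all $\gamma$ for which some $r$-round learner has cost $\mathrm{poly}(k,n)\,m^\gamma$. Define $\gamma_{\rm short}(r)$ likewise with $\mathrm{poly}(k,n,\ell)$. The polynomials may depend on $r$.*

Both algorithms use the sampling lemma of Clarkson [4], in the style of Gärtner and Welzl [5]. A proof is in A.1.

**Lemma 1.** *Let each element of a finite set $Y$ carry a set of vectors in a space of dimension $D$. Draw $w$ elements independently and uniformly. The expected number of elements carrying a vector outside the span of the drawn vectors is at most $D|Y|/(w+1)$.*

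Taking unit vectors gives the same statement for subsets of a $D$-element set, with the union in place of the span.

## 3 An optimal exponent for samples of short words

### 3.1 Algorithm SHRINK

The learner keeps a set RED of pairwise inequivalent words, some *recorded* transitions between their states, and a set $E$ of words with linearly independent columns. Thus $|\mathrm{RED}|,|E|\le n$. It also keeps the sets $A\subseteq X_+$ and $B\subseteq X_-$ of words that may still be needed.

A smaller $B$ makes it cheaper to identify rows, and a smaller $A$ makes it cheaper to compare columns. The factor by which both sets shrink can therefore be squared in every round. Put

$$t=m^{1/(2^r-1)},\qquad M=6knr,\qquad m_i=t^{2^r-2^{i-1}},\qquad w_i=\lfloor Mt^{2^{i-1}}\rfloor .$$

Draws are independent and uniform, and nothing is drawn from an empty set.

```
RED := {ε};  E := {ε};  A := X+;  B := X−;
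for i = 1,...,r do
    if i < r  draw w_i words A' from A and w_i words B' from B
    else      A := A';  B' := B;   [read: A' is all of A, B' is all of B]
    fill, in one round, the tables
        T1 = (RED ∪ Pref(A')) × (E ∪ Suff(B)),
        T2 = (RED ∪ Pref(A))  × (E ∪ Suff(B'));
    ROWS;  COLUMNS;
    if i < r and max(|A|,|B|) > m_{i+1}  give up;
return the automaton of the recorded transitions.
```

The procedures maintain two invariants, which hold initially.

- **(I1)** Every live transition is recorded or is used by a word of $A$.
- **(I2)** The columns of $E\cup\mathrm{Suff}(B)$ span all columns of $\mathrm{Suff}(X_-)$.

By (I2), two rows of $T_1$ are equal exactly when their labels lead to the same state. ROWS adds to RED one word for each new state and records all transitions used by $A'$. It then deletes from $A$ every word that uses only recorded transitions. This preserves (I1).

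By (I1), the row labels of $T_2$ reach every live state. Every column is zero at the dead state, so $T_2$ reveals all linear relations among the columns of $E\cup\mathrm{Suff}(B')$. For $a\in\Sigma$ let

$$V_a=\mathrm{span}\{\mathrm{col}(e): ae\in\mathrm{Suff}(B')\}.$$

Call $y\in B$ *covered* if $\mathrm{col}(v)\in V_a$ for every suffix $av$ of $y$.

COLUMNS decides this without further queries by reading $y$ from right to left, starting with $\mathrm{col}(\varepsilon)$. Suppose that $\mathrm{col}(v)$ has been expressed through the columns of $T_2$. The learner tests whether $\mathrm{col}(v)=\sum_j\mathrm{col}(e_j)$ for some words with $ae_j\in\mathrm{Suff}(B')$. If so, then

$$\mathrm{col}(av)=\sum_j\mathrm{col}(ae_j),$$

because $\mathrm{col}(ae)(q)=\mathrm{col}(e)(\delta(q,a))$ for all $e$ and $q$, and the computation continues.

In particular, all suffix columns of a covered word lie in the span of the columns of $T_2$. COLUMNS extends $E$ to a basis of this span and deletes the covered words from $B$. This preserves (I2).

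**Theorem 1.** *For every $r\ge1$, SHRINK is a polynomial-time $r$-round learner of cost at most*

$$24\,r^2kn\ell(n+\ell)\;m^{1+1/(2^r-1)}.$$

*Proof.* In round $r$ the sets $A'$ and $B'$ are all of $A$ and $B$, so afterwards $A$ is empty. By (I1) all live transitions are recorded, and the column of $\varepsilon$ identifies the accepting states. The output is therefore correct unless the learner gives up.

At the start of round $i$ we have $|A|,|B|\le m_i$; note that $m_1=m$. For $i<r$ we apply Lemma 1 twice, with $D=kn$.

- A word of $A$ carries the set of transitions it uses.
- A word of $B$ carries, for each suffix $av$, the vector of $(\mathbb F_2^Q)^\Sigma$ that has $\mathrm{col}(v)$ in block $a$ and zero elsewhere. The drawn vectors span $\bigoplus_aV_a$.

After the round, each of the two sets thus has expected size at most $kn\,m_i/(w_i+1)\le m_{i+1}/(6r)$. By Markov's inequality and a union bound, the learner gives up with probability at most $1/3$.

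In every round $|A'|,|B'|\le Mt^{2^{i-1}}$. For $i=r$ this follows from $m_r=t^{2^{r-1}}$. Since $n\le M$, each table has at most

$$(n+\ell Mt^{2^{i-1}})(n+\ell m_i)\le 2M\ell(n+\ell)\,t^{2^r}$$

cells. There are $2r$ tables, and $t^{2^r}=m^{1+1/(2^r-1)}$. □

### 3.2 The exponent cannot be improved

All our hard families have samples that do not depend on the target. The following lemma produces them. A set of words *separates* a language if it distinguishes any two states of its total canonical automaton.

**Lemma 2.** *Let $L_0\subseteq\Gamma^*$ be regular of index $n_0$, let $\diamond\notin\Gamma$, and put $L=L_0\cup\Gamma^*\diamond$. Then $L$ has index $n_0+2$.*

*(a) If a finite set $P\subseteq\Gamma^*$ meets every Myhill–Nerode class of $L_0$, then $X_+=P(\Gamma\cup\{\varepsilon\})\diamond$ is representative for $L$.*

*(b) If a finite set $C\subseteq\Gamma^*$ separates $L_0$, then $X_-=\diamond\diamond(C\cup\{\diamond\})$ is separative for $L$.*

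*Proof.* The classes of $L$ are those of $L_0$, the class $\Gamma^*\diamond$, and a dead class. Only the first kind has live outgoing transitions, and $X_+$ uses them all. The words of $X_-$ are not in $L$. Their suffixes include $C$, as well as $\varepsilon$ and $\diamond$, which tell the two new classes from each other and from the old ones. □

The next lemma is the usual argument of disclosing a random secret round by round (compare [6]).

**Lemma 3.** *Let $L$ be drawn from a finite family whose members all give the learner the same input. Let $K_0,\dots,K_r$ be random variables, each determining its predecessor, and let $D_1,\dots,D_r$ be fixed sets of words. Assume that*

1. *$K_i$ determines $L\cap D_i$, for $1\le i\le r$;*
2. *$\Pr[u\in L\mid K_{i-1}]\le\theta$ for $1\le i\le r$ and every $u\notin D_i$;*
3. *$\Pr[L=L'\mid K_r]\le1/4$ for every language $L'$.*

*Then every $r$-round learner has cost at least $5/(12\theta)$ on this family.*

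*Proof.* Let $N$ be the cost. Fix the coins so that the learner succeeds with probability at least $2/3$ over $L$. Run it against a substitute oracle that, in round $i$, answers truthfully on $D_i$ and says "no" elsewhere. Stop this run before it exceeds $N$ queries.

By induction, the queries of round $i$ are determined by $K_{i-1}$, and the output is determined by $K_r$. The output is therefore correct with probability at most $1/4$, and the expected number of wrong answers is at most $\theta N$. If no answer is wrong, this run is the true run. Hence $2/3\le1/4+\theta N$. □

**Theorem 2.** *For every $b\ge1$ there is a family of instances over four letters, with $2^b\le m=O(b2^b)$, $\ell=O(b)$ and $n=O(b^2)$, on which, for every $r\ge1$, every $r$-round learner has cost at least*

$$\tfrac5{12}\,2^{\,b\,(1+1/(2^r-1))}.$$

*Proof.* Choose $x,y\in\{0,1\}^b$ and $z_j\in\{0,1\}^{b-j}$, for $0\le j\le b$, independently and uniformly. Let

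$$L_0=\{\,x_1\cdots x_j\ \#\ z_j\ \#\ y_j\cdots y_1 : 0\le j\le b\,\}.$$

Its residual languages are

- the $b+1$ residuals of the prefixes of $x$;
- the singletons $\{z\#y_j\cdots y_1\}$, where $z$ is a suffix of $z_j$;
- the singletons $\{y_j\cdots y_1\}$, and the empty set.

The word $\#z_j\#y_j\cdots y_1$ belongs to the residual of $x_1\cdots x_j$ and to no other. So the listed residuals are distinct, and their number is $O(b^2)$ and independent of the random choices. They are reached and separated, respectively, by

$$P=\{\#\#\#\}\cup\bigcup_j\mathrm{Pref}\big(\{0,1\}^j\#\{0,1\}^{b-j}\#\big),\qquad C=\bigcup_j\mathrm{Suff}\big(\#\{0,1\}^{b-j}\#\{0,1\}^j\big).$$

Lemma 2 yields the target $L$ and samples of the stated size.

Put $w=\lfloor(b-1)/(2^r-1)\rfloor$ and $j_i=(2^i-1)w$. Let $K_i$ consist of the first $j_i$ bits of $x$ and of $y$, together with $z_0,\dots,z_{j_i}$. Let $D_i$ contain all words except those that avoid $\diamond$ and begin with more than $j_i$ bits followed by $\#$. Condition 1 of Lemma 3 holds.

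A word outside $D_i$ has some number $j>j_i$ of leading bits. To lie in $L$ it must match at least

$$2(j-j_{i-1})+(b-j)\ \ge\ b+j_i+1-2j_{i-1}=b+w+1$$

bits that are independent of $K_{i-1}$. So condition 2 holds with $\theta=2^{-(b+w+1)}$.

Finally, $L$ determines $x_b$ and $y_b$, and these are independent of $K_r$ because $j_r<b$. This gives condition 3. The bound follows from $w+1\ge b/(2^r-1)$. □

**Corollary 1.** *We have $\gamma_{\rm short}(r)=1+1/(2^r-1)$. For cost $m\cdot\mathrm{poly}(k,n,\ell)$, it suffices to use $\lceil\log(1+\log m)\rceil$ rounds, and $(1-o(1))\log\log m$ rounds are necessary in the worst case.*

*Proof.* The exponent follows from Theorems 1 and 2. For the stated number of rounds, $m^{1/(2^r-1)}\le2$, and the factor $r^2$ is absorbed because $\log m\le\ell\log(k+1)$. Conversely, cost $2^bb^{O(1)}$ in Theorem 2 forces $b/(2^r-1)=O(\log b)$. □

### 3.3 The relationship of SHRINK to earlier learners

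Reading an automaton off a table of suitable prefixes and suffixes goes back to Gold [7]. For $r=1$, SHRINK does just this. At the other extreme, Angluin's algorithm [3] uses one sample and up to $n$ successive refinements. GENMODEL and the algorithm of Besombes and Marion [8] also refine their tables step by step.

The closest results on rounds are due to Balcázar, Díaz, Gavaldà and Watanabe [9, 10]. With membership and equivalence queries, they bound the number of alternations and obtain optimal parallel time $\Theta(n/\log n)$. We know of no earlier trade-off between rounds and queries for a learner holding both samples.

Two ingredients are borrowed. Treating columns as vectors is standard for multiplicity automata [11], and the squaring schedule is that of Valiant's parallel maximum finding [12]. Here the squaring comes from the way each sample helps to prune the other. The following routine combination-lock argument, in the spirit of [9, 10], shows that both samples are needed.

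**Proposition 1.** *Suppose the learner receives only $X_+$, or only $X_-$. For every even $n\ge8$ there are instances over four letters, with sample size and word length $O(n)$, on which $r$ rounds require cost at least $\frac5{12}2^{(n/2-3)/r}$.*

*Proof.* Let $n=2b+4$ and choose $x\in\{0,1\}^b$ uniformly. If only $X_-$ is given, take $L_0=\{x_1\cdots x_j\#^j:1\le j\le b\}$. It is separated by $C=\{\varepsilon,0,1\}\{\#^j:0\le j\le b\}$. If only $X_+$ is given, take the reversal of this language. All its classes meet $P=\{\#^j:0\le j\le b+1\}\{\varepsilon,0,1\}$. In both cases $L_0$ has index $2b+2$, and we apply Lemma 2.

Put $w=\lfloor(b-2)/r\rfloor$ and $K_i=x_1\cdots x_{iw}$. Let $D_i$ consist of the words that contain $\diamond$ or have at most $iw$ letters $\#$. Lemma 3 applies with $\theta=2^{-(w+1)}$, and $w+1\ge(b-1)/r$. □

## 4 Going further – samples of long words

A sample may consist of a few very long words, in which case the factor $\ell(n+\ell)$ makes Theorem 1 useless. An exponent tending to 1 remains possible, but it is approached much more slowly.

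### 4.1 Algorithm CLEAR

To *name* a word $u$ is to query $ue$ for all $e\in\mathrm{Suff}(X_-)$. This costs at most $m$ queries and identifies the state reached by $u$.

View $\mathrm{Pref}(X_+)$ as a tree. Each edge uses a live transition, which is *recorded* once both ends of such an edge have been named. A *piece* is a connected set of edges. Once the top node of a piece has been named, the learner can decide by simulation whether the piece uses only recorded transitions.

Put $h=\lfloor\log r\rfloor+1$, $t=\lceil m^{1/(h+1)}\rceil$ and $w=9knrt$. A piece has *order* $j$ if it has at most $t^j$ edges. A piece of order $j+1$ can be split into at most $3t$ pieces of order $j$ (see A.1).

```
procedure CLEAR(S, j)     [S is a set of at most w pieces of order j]
    if j = 1  name all nodes of all pieces in S, in one round
    else
        split the pieces of S into a set S' of pieces of order j−1;
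        draw w pieces from S' and call CLEAR(drawn pieces, j−1),
            naming the top nodes of all of S' in its first round;
        S'' := the pieces of S' that use an unrecorded transition;
        if |S''| > w  give up  else CLEAR(S'', j−1).
```

The whole tree has order $h+1$. The learner splits it into at most $3t\le w$ pieces of order $h$, calls CLEAR on them, and names $\varepsilon$ in the first round.

**Theorem 3.** *For every $r\ge1$ this is a polynomial-time $r$-round learner of cost*

$$O\big(r^2kn\;m^{1+2/(\lfloor\log r\rfloor+2)}\big).$$

*Proof.* By induction on $j$, a call that does not give up takes at most $2^{j-1}$ rounds and records every transition used by its pieces. So after $2^{h-1}\le r$ rounds all live transitions are recorded. The names also identify the accepting states.

In a call with $j>1$ we have $|S'|\le3tw$. By Lemma 1, the expected number of pieces in $S'$ using a transition that no drawn piece uses is at most $3knt=w/(3r)$. This number bounds $|S''|$, so the test $|S''|>w$ causes failure with probability at most $1/(3r)$. There are fewer than $r$ such calls.

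Altogether there are fewer than $2r$ calls. Apart from its subcalls, each names at most $3tw$ nodes. The cost is $O(rtwm)=O(r^2knt^2m)$. □

### 4.2 Logarithmic dependence on the rounds is unavoidable

Fix $r\ge2$ and put $d=\lceil\log r\rceil+1$ and $J=2^d-1$. Let $\beta\ge2$ and $t=2^\beta$. We build two kinds of locks with $J$ keys each. The keys can only be discovered one after another, although about $t^d$ fixed prefixes or suffixes suffice to exercise a whole lock.

Number the nodes of a complete binary tree $1,\dots,J$ in in-order. Two nodes are *comparable* if they lie on a common root-to-leaf path. A *path* is always a downward path ending in a leaf, or the empty path.

Let $\pi_i$ be the path that starts at the left child of $i$ and then always turns right. It ends in $i-1$, and it is empty if $i$ is a leaf. Let $\pi^*$ be the path from the root to $J$. It has $d$ nodes, all at least $2^{d-1}\ge r$.

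A lock has independent uniform *keys* $\kappa_1,\dots,\kappa_J\in\{0,1\}^\beta$. We write $\kappa_\pi$ for the concatenation of the keys along $\pi$, and $\alpha_i=\kappa_{\pi_i}$. Note that $\alpha_i$ involves only keys with index below $i$.

**The forward lock** has a counter for each node. A counter is either *off* or has a value in $\{0,\dots,\beta\}$. It is *open* at value $\beta$ and *running* at smaller values. The states are the counter settings in which

- the counters that are not off lie on one root-to-leaf path;
- at most one counter is running;
- if a counter $i>1$ is running, then counter $i-1$ is open.

Initially all counters are off. The letters act as follows, and they preserve these three conditions.

- The letter $g_i$ switches off any running counter and all counters not comparable with $i$. Then, if $i=1$ or $i-1$ is open, it sets counter $i$ to 0.
- The letter $f_i$ switches off any running counter and counter $i$.
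- A bit raises a running counter $i$ from $p$ to $p+1$ if it equals bit $p+1$ of $\kappa_i$, and switches that counter off otherwise. If no counter is running, a bit has no effect.

Let $\top$ be the state in which exactly the nodes of $\pi^*$ are open. The following lemma is proved in A.2.

**Lemma 4.** *Let $u$ be a fixed word.*

*(a) Counters $1,\dots,j$ after reading $u$ depend only on $\kappa_1,\dots,\kappa_j$.*

*(b) Given $\kappa_1,\dots,\kappa_{j-1}$, counter $j$ is open after $u$ with probability at most $1/t$. Given all keys with index below $2^{d-1}$, the word $u$ leads to $\top$ with probability at most $t^{-d}$.*

*(c) There is a set $P_0$, independent of the keys, that reaches every state and satisfies $|\mathrm{Pref}(P_0)|=O_r(\beta t^d)$.*

**The backward lock** reads the letters $0,1,g_1,\dots,g_J$. Its states are arranged in a line and grouped into *stages*.

- Stage $J+1$ comes first and has one state for each proper prefix of $\kappa_{\pi^*}$. From its first state, the *entrance*, it reads $\kappa_{\pi^*}$ and arrives at a state $R_J$. Any deviation is fatal.
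- For $i=J,\dots,1$, stage $i$ consists of $R_i$, followed by one test state for each proper prefix of $\alpha_i\kappa_i$. The state $R_i$ ignores every letter except $g_i$, which starts the test. Reading $\alpha_i\kappa_i$ then leads to $R_{i-1}$. A wrong bit within $\alpha_i$ leads back to $R_i$. Every other deviation is fatal.
- The last state $R_0$ ignores all letters. We count it as part of stage 1.

States are identified by their positions in the line, which do not depend on the keys. A word *passes* from a state if it leads from there to $R_0$. The following lemma is proved in A.3.

**Lemma 5.** *Let $v$ be a fixed word and $q$ a state of stage $j$.*

*(a) If $j\le J$, whether $v$ passes from $q$ depends only on $\kappa_1,\dots,\kappa_j$.*

*(b) If $j\ge2$, then given $\kappa_1,\dots,\kappa_{j-2}$, the word $v$ passes from $q$ with probability at most $2/t$.*

*(c) There is a word $V$ of length $O_r(\beta t^d)$, independent of the keys, such that from every state some suffix of $V$ passes. The shortest such suffixes have different lengths for different states.*

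**The target** combines $r+1$ forward and $r+1$ backward locks, each kind numbered $1,\dots,r+1$. All keys are independent. From a new initial state, a letter $s_\rho$ leads to the all-off state of forward lock $\rho$. From $R_0$ in backward lock $\sigma$, the letter $s_\sigma$ leads to the only accepting state.

The two kinds of locks are joined by *link letters*, each of which has a *level* $\lambda$.

1. For each forward lock $\rho$, node $j$ and value $p$, there is a link letter of level $\lambda=\min(\rho,j)$. It leads from every state of that lock in which counter $j$ has value $p$ to the entrance of backward lock $\lambda$.
2. For each state $q$ of stage $j$ in a backward lock $\sigma$, there is a link letter of level $\lambda=\min(\sigma,j)$. It leads from the state $\top$ of forward lock $\lambda$ to $q$.

All unspecified and fatal transitions lead to a sink. Let $\Gamma$ be the resulting alphabet and $L_0$ the accepted language. The levels are chosen so that a link stays hard to use until the keys governing it may be given away.

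**Theorem 4.** *Fix $r\ge2$ and let $d=\lceil\log r\rceil+1$. For every $\beta\ge2$ there is a family of instances with $k,n=O_r(\beta)$ and $m=O_r(\beta^42^{d\beta})$ on which every $r$-round learner has cost at least $2^{(d+1)\beta}/5$.*

*Proof.* The alphabet and the state set have size $O_r(\beta)$ and do not depend on the keys. By Lemma 4(c) and the links of type 2, every state is reached by a word of

$$P=\big(\{\varepsilon\}\cup\{s_1,\dots,s_{r+1}\}P_0\big)\,\Gamma^{\le2}.$$

Put $C_0=\mathrm{Suff}(V)\{s_1,\dots,s_{r+1}\}$ and $C=\{\varepsilon\}\cup\Gamma^{\le3}C_0$. We check that $C$ distinguishes all states.

- The empty word singles out the accepting state.
- Words of $C_0$ are accepted only from states of backward locks. By Lemma 5(c) they distinguish these states from each other and from all others.
- A link letter of type 1, followed by a suitable word of $C_0$, tests one counter of one forward lock for one value. This leaves only the all-off states, the initial state and the sink undistinguished.
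- For these, prefix the test "counter 1 of lock $\rho$ has value 0" by $g_1$ or by $s_\rho g_1$.

Hence the index of $L_0$ does not depend on the keys. Lemma 2 gives a target $L$ and key-independent samples with $m=O_r(\beta^4t^d)$.

We now apply Lemma 3. Let $K_i$ consist of the keys $\kappa_1,\dots,\kappa_i$ of every lock and of all keys of the locks numbered at most $i$. Let $D_i$ contain all words except those that avoid $\diamond$ and contain exactly one link letter, of level greater than $i$.

Membership of words containing $\diamond$ does not depend on the keys. Every other word of $L$ has the form $s_\rho\,u\,e\,v\,s_\sigma$, where $e$ is the only link letter and determines $\rho$ and $\sigma$.

*Condition 1.* Suppose that $e$ has level $\lambda\le i$. One of the two locks joined by $e$ has number $\lambda$, so $K_i$ contains all its keys. For the other lock, either its number is at most $i$, or the node or stage $j$ in the definition of $e$ is at most $i$. By Lemmas 4(a) and 5(a), $K_i$ determines membership.

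*Condition 2.* Suppose that $\lambda>i$. Then both locks have numbers greater than $i$, and $j\ge i+1$. So $K_{i-1}$ contains only their keys $\kappa_1,\dots,\kappa_{i-1}$. In particular it contains none of their keys on $\pi^*$, since $i\le r\le2^{d-1}$. The two locks are independent.

- For a link of type 1, counter $j$ must be open after $u$ if $p=\beta$, and counter $j-1\ge i$ must be open otherwise. This has probability at most $1/t$ by Lemma 4(b). Also, $v$ must begin with $\kappa_{\pi^*}$, which has probability at most $t^{-d}$.
- For a link of type 2, $u$ must lead to $\top$, which has probability at most $t^{-d}$ by Lemma 4(b). Also, $v$ must pass from a state of stage $j$, which has probability at most $2/t$ by Lemma 5(b).

So we can take $\theta=2t^{-d-1}$.

*Condition 3.* We have $J\ge2r-1\ge r+1$. The type 1 link for lock $r+1$, node $J$ and value $\beta$ therefore has level $r+1$. It occurs in some word of $L_0$, and in every such word it is followed by the string $\kappa_{\pi^*}$ of backward lock $r+1$. Thus $L$ determines the key $\kappa_J$ of that lock. This key is independent of $K_r$ and has $t\ge4$ possible values.

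Lemma 3 gives cost at least $\frac5{24}t^{d+1}>t^{d+1}/5$. □

**Corollary 2.** *For every $r\ge1$,*

$$1+\frac1{\lceil\log r\rceil+1}\ \le\ \gamma(r)\ \le\ 1+\frac2{\lfloor\log r\rfloor+2}.$$

*Proof.* The upper bound is Theorem 3. For the lower bound let $\beta\to\infty$ in Theorem 4, or use Theorem 2 if $r=1$. □

## 5 Conclusion

Adding a second sample does not affect polynomial learnability from MQs, but it lets the learner work in a constant number of rounds. When factors polynomial in $k$, $n$ and $\ell$ are ignored, we have found the exact exponent of the sample size for every number of rounds. Without the dependence on $\ell$, reaching the exponent $1+\epsilon$ takes $2^{\Theta(1/\epsilon)}$ rounds instead of about $\log(1/\epsilon)$.

Some questions remain open. The bounds on $\gamma(r)-1$ differ asymptotically by a factor of two. Theorem 4 also relies on measuring a sample by its distinct prefixes or suffixes, that is, by the dimensions of the observation table. Theorems 1–3 remain valid when $m$ is instead one plus the total length of the samples, with an extra factor $O(b)$ in the sample size of Theorem 2. We do not know the true exponent for long words under that measure.

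## References

1. Kasprzik, A.: Meta-algorithm GENMODEL: Generalizing over three learning settings using observation tables. Technical report 09-2, University of Trier
2. Kasprzik, A.: Generalizing over several learning settings. In: ICGI 2010. Springer (2010)
3. Angluin, D.: A note on the number of queries needed to identify regular languages. Information and Control **51** (1981) 76–87
4. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. JACM **42**(2) (1995) 488–499
5. Gärtner, B., Welzl, E.: A simple sampling lemma: Analysis and applications in geometric optimization. Discrete & Computational Geometry **25** (2001) 569–590
6. Karp, R.M., Upfal, E., Wigderson, A.: The complexity of parallel search. JCSS **36** (1988) 225–253
7. Gold, E.M.: Complexity of automaton identification from given data. Information and Control **37**(3) (1978) 302–320
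8. Besombes, J., Marion, J.Y.: Learning tree languages from positive examples and membership queries. Volume 3244 of LNCS. Springer (2004) 440–453
9. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The query complexity of learning DFA. New Generation Computing **12** (1994) 337–358
10. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: An optimal parallel algorithm for learning DFA. In: COLT 1994. ACM (1994)
11. Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., Varricchio, S.: Learning functions represented as multiplicity automata. JACM **47**(3) (2000) 506–530
12. Valiant, L.G.: Parallelism in comparison problems. SIAM J. Comput. **4**(3) (1975) 348–355
13. Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM J. Comput. **18**(4) (1989) 766–776

## A Appendix

### A.1 Sampling and splitting

*Proof of Lemma 1.* Make $w+1$ draws. Some set of at most $D$ draws already spans all their vectors. So at most $D$ draws carry a vector outside the span of the other $w$ draws. By symmetry the last draw does so with probability at most $D/(w+1)$. Multiply by $|Y|$. □

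*Splitting a piece of order $j+1$.* Let $g=\lceil t^j/2\rceil$. While at least $g$ edges remain, choose a lowest node with at least $g$ edges below it. Each branch at this node, including its first edge, has at most $g$ edges. Cut off whole branches until at least $g$ edges have been removed. They form a piece with at most $2g-1\le t^j$ edges, and the remainder stays connected.

Any final remainder has fewer than $g$ edges and forms one more piece. The number of pieces is at most $t^{j+1}/g+1\le3t$. □

### A.2 Tours and the forward lock

Let $h(i)$ be the height of node $i$, with leaves at height 0, and put $a(i)=i-2^{h(i)}$. The subtree of $i$ is the open interval $(a(i),\,i+2^{h(i)})$. The number $a(i)$ is 0 or a proper ancestor of $i$. If $i'$ is the left child of $i$ then $a(i')=a(i)$, and if it is the right child then $a(i')=i$.

We define sequences of *tokens* $(i,y,c)$ and *marks* $[y]$. The recursion resembles Bennett's pebbling of a line [13], with a loop over all possible keys at each level.

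- The tour of the empty path is the single mark $[\varepsilon]$.
- For $c\in\{0,1\}^\beta$, the sequence $\mathrm{Put}(i,c)$ is $\mathrm{Tour}(\pi_i)$ with every mark $[y]$ replaced by the token $(i,y,c)$.
- $\mathrm{Tour}(i\pi')$ is the concatenation, over all $c\in\{0,1\}^\beta$, of $\mathrm{Put}(i,c)$ followed by $\mathrm{Tour}(\pi')$ with every mark $[y]$ renamed $[cy]$.

Tours do not depend on the keys. The tour of a path with $h$ nodes has each $y\in\{0,1\}^{\beta h}$ as a mark exactly once. Its number of tokens satisfies $N_h=t(2N_{h-1}+t^{h-1})$ and $N_0=0$, so $N_h=(2^h-1)t^h$. All these tokens belong to nodes in the subtree of the first node of the path.

*Proof of Lemma 4.* (a) The change of counter $j$ depends only on the letter, its own value, $\kappa_j$ and counter $j-1$.

(b) Consider the last occurrence of $g_j$ in $u$ that sets counter $j$ to 0. Whether it exists and where it lies is determined by $\kappa_1,\dots,\kappa_{j-1}$. The counter ends up open only if this occurrence is followed by $\kappa_j$, which has probability at most $1/t$. Applying this to the $d$ nodes of $\pi^*$ in turn, together with (a), gives the second claim.

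(c) Spell a token $(i,y,c)$ as $g_ic$ and omit the marks. After a token no counter is running. A token of node $i$ does not affect open or off counters that are comparable with $i$, other than $i$ itself.

Regard 0 as always open. Suppose that no counter is running and $a(i)$ is open. We show by induction on $h(i)$:

1. After $\mathrm{Put}(i,\kappa_i)$, counter $i$ is open.
2. If $\pi$ starts at $i$, then all nodes of $\pi$ are open at the mark $[\kappa_\pi]$ of $\mathrm{Tour}(\pi)$.

Counter $a(i)$ stays open throughout. For 1, the inserted tokens of node $i$ do not affect the counters in $[a(i),i)$, so these behave as under $\mathrm{Tour}(\pi_i)$. Thus $i-1$ is open when the token $(i,\alpha_i,\kappa_i)$ is read. This follows from 2 for $\pi_i$, or from $i-1=a(i)$ if $i$ is a leaf. That token opens $i$. All later tokens belong to proper descendants of $i$ or are spelled $g_i\kappa_i$, so $i$ stays open.

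For 2, write $\pi=i\pi'$ and consider the block $c=\kappa_i$. By 1 its first part opens $i$, and $i$ stays open during $\mathrm{Tour}(\pi')$. If $\pi'$ is non-empty, its first node $i'$ has $a(i')\in\{a(i),i\}$, so the induction hypothesis applies.

Now take every root-to-leaf path $\pi$ and every mark $[y]$ of its tour. Put into $P_0$ all words consisting of

- the spelled tour up to that mark,
- then any sequence of distinct letters $f_j$,
- then, optionally, a letter $g_i$ with $i\in\pi$, followed by a prefix of the $\beta$-bit block of $y$ that corresponds to $i$.

At $y=\kappa_\pi$ exactly the nodes of $\pi$ are open. The letters $f_j$ leave any desired subset open, and the optional part creates any admissible running counter on $\pi$. So every state is reached.

The spelled tours have length $O_r(\beta t^d)$. Each of the $O_r(t^d)$ marks contributes $O_r(\beta)$ further prefixes. □

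### A.3 The backward lock

*Proof of Lemma 5.* (a) No transition leads to a higher stage, and stage $i\le J$ involves only keys with index at most $i$.

(b) Suppose that $v$ passes from $R_i$, where $i\ge1$. Then $v$ contains the factor $g_i\alpha_i$. At the start of its first occurrence the run is still in stage $i$. It must be in $R_i$, since $g_i$ is fatal in a test state. Hence this occurrence is followed by $\kappa_i$. Its position depends only on lower keys, so

$$\Pr[v\text{ passes from }R_i\mid\kappa_1,\dots,\kappa_{i-1}]\le1/t. \tag{1}$$

This settles the case $q=R_j$. Let $q$ be any other state of stage $j\ge2$, and suppose that $v$ passes from $q$. There are two possibilities.

- The current test is completed after a number of letters determined by $q$. Then a fixed suffix of $v$ passes from $R_{j-1}$.
- We have $j\le J$, and the run returns to $R_j$ after reading only bits. Then $v$ itself passes from $R_j$, because $R_j$ ignores bits.

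By (1), each possibility has probability at most $1/t$ given $\kappa_1,\dots,\kappa_{j-2}$.

(c) Now spell a token $(i,y,c)$ as $g_iyc$ and a mark $[y]$ as $y$. To read a sequence *in reverse* means to reverse the order of its tokens and marks, but not their spelling. Let $V$ be $\mathrm{Tour}(\pi^*)$ read in reverse. Its length is $O_r(\beta t^d)$.

Each state $R_j$ ignores marks and the tokens of other nodes. A token $(j,y,c)$ leaves it unchanged if $y\ne\alpha_j$. Otherwise that token leads to $R_{j-1}$ or is fatal. We show by induction on $h(i)$:

1. Reading $\mathrm{Put}(i,\kappa_i)$ in reverse leads from $R_i$ to $R_{a(i)}$.
2. Let $\pi$ start at $i$, always turn right, and end in $j$. Reading $\mathrm{Tour}(\pi)$ in reverse from the mark $[\kappa_\pi]$ leads from $R_j$ to $R_{a(i)}$.

For 1, the run stays in $R_i$ until the token $(i,\alpha_i,\kappa_i)$ takes it to $R_{i-1}$. If $i$ is a leaf, we are done. Otherwise the run is now at the position of the mark $[\kappa_{\pi_i}]$, and the remaining tokens of node $i$ are ignored. So 2 applies to $\pi_i$, whose first node $i'$ has $a(i')=a(i)$.

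For 2, write $\pi=i\pi'$. The run starts in the block $c=\kappa_i$. The part $\mathrm{Tour}(\pi')$ takes it to $R_i$, by induction or trivially if $\pi'$ is empty. By 1 it continues to $R_{a(i)}$, which ignores all remaining tokens.

Since $a(2^{d-1})=0$, the suffix of $V$ beginning with the spelled mark $\kappa_{\pi^*}$ passes from the entrance. No transition advances more than one position along the line of states, so a passing run visits every state after its starting state. Hence some suffix of $V$ passes from each state. Moreover, if $q$ precedes $q'$, the shortest suffix passing from $q$ has a proper suffix passing from $q'$. The shortest lengths therefore decrease strictly along the line. □

---

*Correction to the listing in Section 3.1.* The `else` branch of SHRINK should read `A' := A; B' := B`, as its bracketed note and the proof of Theorem 1 state. No statement is affected.
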